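\documentclass[preprint,12pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{defn}{Definition}
\newtheorem{rem}[defn]{Remark}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{prop}[defn]{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\W}{\mathbb W}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\HH}{\mathcal H}
\newcommand{\I}{\mathbb I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{Exponential Utility Maximization with an Unknown Delay and a Characterization of Gaussian Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An investor with exponential utility sees prices with a delay which is bounded away from zero. Does she need to know in advance how this delay will evolve? We show that she does not if the law of the price is Gaussian and equivalent to the Wiener measure. A single explicit rule, which uses only the prices and delays seen so far, is optimal for every random delay independent of the price. For price dependent delays given by stopping times, the same rule is optimal once an explicit functional of the realized delay is added to the wealth. Consequently, an adaptive choice among such delays is no better than a deterministic one. We then prove a converse. Consider any law equivalent to the Wiener measure whose density is in $L^p$ for some $p>1$ and whose log-density has all moments. If advance knowledge of the delay is worthless for every deterministic trend added to the price, then the law is Gaussian. The same is true with adaptive choice in place of advance knowledge. An example shows that the trends cannot be omitted.
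\end{abstract}

\end{frontmatter}

\section{Introduction and the Main Results}\label{sec:1}

Market data reach a trader late, and she seldom knows how late they will be an hour from now. The latency of a data feed fluctuates, and it may react to the prices themselves. Dolinsky \cite{D} solved the exponential utility maximization problem in a continuous time Gaussian market for a general deterministic delay function. The whole function is an input to his solution. The information structure is also fixed beforehand in the discrete time results \cite{DZ,DZ2} and in the recent solution \cite{D2} for the Ornstein--Uhlenbeck model.

An exponential investor is not myopic, so one may expect her to trade differently today if she learns that her feed will be slow tomorrow. In this note we ask whether she does. Theorem \ref{thm1} shows that in a Gaussian market she does not, and it extends the solution of \cite{D} to random and price dependent delays. Theorem \ref{thm2} shows that, under an integrability condition, only Gaussian markets have this property for all deterministic trends.

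We begin with the model. Fix $T>0$, let $X$ be the coordinate process on $C[0,T]$ and let $\W$ be the Wiener measure. The price of the risky asset is $X$, the interest rate is zero and the risk aversion is one. The market measure satisfies $\PP\sim\W$, and we put $\Phi:=\log\frac{d\PP}{d\W}$. To allow for causes of delay outside the market, we take the product with a probability space carrying a random variable $U$. Thus $U$ is independent of $X$ and has the same (arbitrary) law under $\PP$ and $\W$. Let $(\F_t)$ be the augmented filtration generated by $X$ and $U$, where $U$ is $\F_0$-measurable. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and the norm of $\HH:=L^2[0,T]$.

\begin{defn}
A \emph{delay function} is a nondecreasing, right-continuous map $\tau:[0,T]\to[0,T]$ with $\tau(t)\le(t-\epsilon)^+$ for some $\epsilon>0$ and all $t$. A \emph{random delay} is a process $\tau$ whose paths are delay functions with a common $\epsilon$, and such that every $\tau(t)$ is an $(\F_s)$-stopping time.
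\end{defn}

At time $t$ the investor has received the price path up to time $\tau(t)$. The stopping time condition holds whenever $\tau$ is a function of $U$. It also holds for
$$\tau(t)=\inf\{s\ge0:\ s+\epsilon+\ell_s>t\},$$
where $\ell\ge0$ is continuous and adapted. This is a first-in first-out feed whose latency depends on the price history.

Let $\A(\tau)$ be the set of $(\F_t)$-progressively measurable processes $\gamma$ such that $\|\gamma\|<\infty$ a.s. and $\gamma_t$ is $\F_{\tau(t)}$-measurable for a.e. $t$. As in \cite{D}, there is no further admissibility condition. The gain from $\gamma$ is $V^\gamma:=\int_0^T\gamma_t\,dX_t$. A strategy in $\A(\tau)$ may use $U$, so if $\tau$ is a function of $U$ it may use the entire future of the delay. An investor without this advantage has only the (completed) $\sigma$-algebras
$$\mathcal G_t:=\sigma\left(\tau(r),\ r\le t;\ \ X_{r\wedge\tau(t)},\ r\le T\right)\subset\F_{\tau(t)}.$$

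Suppose for the moment that $\PP$ is Gaussian. By the results of Shepp \cite{S} and Hitsuda \cite{H} (see Theorems 1--2 in \cite{C}), this holds if and only if
\begin{equation}\label{density}
\Phi=c+\int_0^Ta(t)\,dX_t+\int_0^T\!\!\int_0^tf(t,s)\,dX_s\,dX_t,
\end{equation}
where $a\in\HH$, the kernel $f\in L^2([0,T]^2)$ is symmetric, its integral operator $F$ has spectrum in $(-\infty,1)$, and $c$ is the normalizing constant. Since $F$ is compact, $\Lambda:=Id-F\ge\lambda_0Id$ for some $\lambda_0>0$. For any kernel $h$ we write $h_s:=h(\cdot,s)$.

Given a delay function $\tau$, let
$$I_s:=\{t\in[s,T]:\ \tau(t)<s\}.$$
This is the interval during which the price change made at time $s$ is in transit. As $\Lambda\ge\lambda_0Id$, there is a unique $g_s\in\HH$ with
\begin{equation}\label{g}
\Lambda g_s=-f_s\ \ \mbox{on } I_s,\qquad g_s=0\ \ \mbox{outside } I_s.
\end{equation}
Set
\begin{equation}\label{kpi}
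k(t,s):=\I_{s\le\tau(t)}\left(f(t,s)-\ip{f_t}{g_s}\right),\qquad
\pi(\tau):=\frac12\int_0^T\ip{g_s}{\Lambda g_s}\,ds.
\end{equation}
For a random delay we apply these definitions path by path. The functional $\pi$ is bounded, and by Lemma \ref{lemQ} below there is a unique process $B=X+\int_0^\cdot\beta_t\,dt$, with $\beta$ progressively measurable and $\|\beta\|<\infty$ a.s., such that
\begin{equation}\label{B}
\beta_t=\int_0^tg(t,s)\,dB_s\qquad\mbox{for a.e. }t.
\end{equation}

\begin{thm}\label{thm1}
Let $\PP\sim\W$ be Gaussian, let $\tau$ be a random delay and define
\begin{equation}\label{strategy}
\hat\gamma_t:=a(t)+\int_0^{\tau(t)}k(t,s)\,dB_s.
\end{equation}
(i) We have $\hat\gamma\in\A(\tau)$, and $\hat\gamma_t$ is $\mathcal G_t$-measurable for a.e. $t$. If two delay functions agree on $[0,u)$, then so do their strategies (\ref{strategy}).\\
(ii) For every $\gamma\in\A(\tau)$,
\begin{equation}\label{main}
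\E_\PP\left[-\exp\left(-V^\gamma-\pi(\tau)\right)\right]\le-e^c,
\end{equation}
with equality if and only if $\gamma=\hat\gamma$, $dt\otimes\PP$-a.e.\\
(iii) If $\tau$ is a function of $U$, then $\hat\gamma$ is the unique maximizer of $\E_\PP[-e^{-V^\gamma}]$ over $\A(\tau)$, and the value is $-e^c\,\E_\PP[e^{\pi(\tau)}]$.
\end{thm}

The rule (\ref{strategy}) involves neither the future of $\tau$ nor its law. Part (ii) says that a refund of $\pi(\tau)$, computed from the realized delay alone, leaves the investor indifferent among all random delays. This has two consequences when no refund is paid.

\begin{cor}\label{cor}
Assume the setting of Theorem \ref{thm1}.\\
(i) Suppose that $\tau$ takes values in a set $\mathcal D$ of delay functions, and let $K:\mathcal D\to\mathbb R$ be a bounded measurable fee. Then for all $\gamma\in\A(\tau)$,
\begin{align*}
\log\E_\PP\left[e^{K(\tau)-V^\gamma}\right]&\ge c+\inf_{\mathcal D}(K+\pi),\\
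\log\E_\PP\left[e^{K(\tau)-V^{\hat\gamma}}\right]&\le c+\sup_{\mathcal D}(K+\pi).
\end{align*}
(ii) If $\pi(\tau)$ takes values in an interval of length $\omega$, then
$$\log\E_\PP\left[e^{-V^{\hat\gamma}}\right]\le\inf_{\gamma\in\A(\tau)}\log\E_\PP\left[e^{-V^\gamma}\right]+\frac{\omega^2}8.$$
\end{cor}

The bounds in (i) are the best and the worst values over deterministic delays in $\mathcal D$. So adapting the delay to the prices helps neither the investor nor an adversary who controls her feed. If $f$ is bounded and $t-\tau(t)\le\delta$, then $\pi(\tau)=O(\delta)$, and by (ii) the rule $\hat\gamma$ loses only $O(\delta^2)$ in certainty equivalent, however the delay depends on the price.

We turn to the converse. Now $\PP$ need not be Gaussian, and we take $U$ to be constant. We assume that
\begin{equation}\label{int}
e^\Phi\in L^p(\W)\ \mbox{ for some }p>1,\qquad\Phi\in L^q(\W)\ \mbox{ for all }q<\infty.
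\end{equation}
Every Gaussian $\PP\sim\W$ satisfies (\ref{int}): in (\ref{density}), choose $p>1$ so that the spectrum of $pF$ is still in $(-\infty,1)$. A \emph{trend} is a function $m\in\HH$, and it turns the price into $X+\int_0^\cdot m(t)\,dt$. For a bounded random variable $K$ put
$$L_m(\gamma,K):=\E_\PP\left[e^{K-V^\gamma-\ip\gamma m}\right],\qquad
J_m(\tau,K):=\inf_{\gamma\in\A(\tau)}L_m(\gamma,K).$$
We omit $K$ when it is zero.

\begin{thm}\label{thm2}
Let $\PP\sim\W$ satisfy (\ref{int}). The following are equivalent.\\
(I) $\PP$ is Gaussian.\\
(II) \emph{Advance knowledge of the delay is worthless.} For every trend $m$, every $u\in(0,T)$ and all delay functions $\tau_0,\tau_1$ which agree on $[0,u)$,
\begin{align*}
&\inf\left\{L_m(\gamma^0)+L_m(\gamma^1):\ \gamma^i\in\A(\tau_i),\ \gamma^0=\gamma^1\mbox{ on }[0,u)\right\}\\
&=J_m(\tau_0)+J_m(\tau_1).
\end{align*}
(III) \emph{Adaptive choice of the delay is worthless.} For every trend $m$, all delay functions $\tau_0,\tau_1$, all fees $K_0,K_1\in\mathbb R$ and every event $A$ for which $\tau:=\tau_1\I_A+\tau_0\I_{A^c}$ is a random delay,
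$$J_m\left(\tau,K_1\I_A+K_0\I_{A^c}\right)\ge\min_{i=0,1}J_m(\tau_i,K_i).$$
\end{thm}

In (II) a fair coin selects $\tau_0$ or $\tau_1$, and an investor who learns the outcome at time $u$ does as well as one who learns it at time $0$. The next result shows that the trends are needed.

\begin{prop}\label{prop}
There is a non-Gaussian $\PP\sim\W$ which satisfies (\ref{int}) and for which (II) and (III) hold with $m=0$.
\end{prop}

\begin{rem}
For deterministic $\tau$, Theorem \ref{thm1}(ii) is the theorem of \cite{D} in another form. Equation (\ref{g}), the shape of the dual measures and the idea of trimming their kernels come from that paper, and in the Ornstein--Uhlenbeck case expressions of the type (\ref{kpi}) and (\ref{strategy}) appear in \cite{D2}. For deterministic $\tau$, part (i) can be read off from the equations of \cite{D}, although it is not noted there. Its discrete time antecedent is Whittle's risk-sensitive certainty equivalence principle \cite{W}. For price dependent delays the dual measure is in general not Gaussian, and we replace the theory of Gaussian densities by the pathwise identity (\ref{pathwise}).

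Deterministic observation schedules are known to be optimal in linear-quadratic Gaussian control \cite{MPD,An}; see \cite{M} for the purchase of shorter delays in that setting. Results of this kind for exponential investors who buy signals about a Gaussian drift are given in \cite{JS,LWX}. Corollary \ref{cor}(i) is a counterpart for delays, with no Markov structure. Nonrandom conditional variances are a classical route to normality (see \cite{Br}), and our proof of Theorem \ref{thm2} passes through them. We do not know of an earlier version of that theorem.
\end{rem}

\begin{rem}
The stopping time condition excludes feeds whose silence is informative, such as one which reports only when the price has moved by a given amount. Also, for a price dependent delay without the refund, we prove only the approximate optimality in Corollary \ref{cor}(ii).
\end{rem}

\subsection{Computational Example}

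We revisit the example of \cite{D}. Let $T=1$ and let the price be a Brownian motion with an independent $N(\mu,\sigma^2)$ drift, $\sigma>0$. Then $a\equiv\frac\mu{1+\sigma^2}$ and $f\equiv\lambda:=\frac{\sigma^2}{1+\sigma^2}$. Let $d_s$ be the length of $I_s$ and put $w_s:=\lambda/(1-\lambda d_s)$. From (\ref{g})--(\ref{kpi}),
$$g(t,s)=-w_s\I_{\tau(t)<s\le t},\qquad k(t,s)=w_s\I_{s\le\tau(t)},\qquad
\pi(\tau)=\frac12\int_0^1\frac{\lambda^2d_s}{1-\lambda d_s}\,ds.$$
Set $Y:=a+\int_0^\cdot w_s\,dB_s$. Then $\beta_t=Y_{\tau(t)}-Y_t$, and so for every random delay
$$\hat\gamma_t=Y_{\tau(t)},\qquad
dY_s=w_s\left(dX_s+(Y_{\tau(s)}-Y_s)\,ds\right),\qquad Y_0=\frac\mu{1+\sigma^2}.$$
The investor processes each price change when it arrives, with a weight determined by the time it has spent in transit.

Next, suppose that she may request $N$ reports, at stopping times $0=S_0<S_1<\dots<S_N<1-\epsilon$, where $S_{i+1}$ is $\F_{S_i}$-measurable. Report $i$ contains the path up to $S_i$ and arrives at $S_i+\epsilon$. The resulting $\tau$ is a random delay, because $\{\tau(t)=S_i\}\in\F_{S_i}$. With $S_{N+1}:=1-\epsilon$ and $\Psi(x):=-\frac12\left(\lambda x+\log(1-\lambda x)\right)$ we get
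$$\pi(\tau)=\sum_{i=1}^{N+1}\Psi(S_i-S_{i-1}+\epsilon)-N\Psi(\epsilon).$$
The function $\Psi$ is convex. By Corollary \ref{cor}(i), the equally spaced times $S_i=\frac{i(1-\epsilon)}{N+1}$ are therefore optimal among all these adaptive rules, and the value is
$$-\exp\left(c+(N+1)\Psi\left(\frac{1+N\epsilon}{N+1}\right)-N\Psi(\epsilon)\right).$$

\section{Proof of Theorem \ref{thm1}}\label{sec:2}

All measures below are equivalent to $\W$, so stochastic integrals do not depend on which of them is used. For integrals with a parameter we take jointly measurable versions.

The first lemma is the usual entropy bound (compare \cite{BD,DZ}), combined with the fact that a discrete time generalized martingale whose terminal value has an integrable negative part is a martingale \cite{JSh}. It holds for any $\PP\sim\W$.

\begin{lem}\label{lemdual}
Let $\Q\sim\PP$ with $\log\frac{d\Q}{d\PP}\in L^1(\Q)$. Let $V=\Delta_0+\dots+\Delta_n$, and assume that for some deterministic times $t_0\le\dots\le t_n$,
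$$\E_\Q\left[|\Delta_i|\,\big|\,\F_{t_i}\right]<\infty,\qquad\E_\Q\left[\Delta_i\,|\,\F_{t_i}\right]=0\qquad\mbox{a.s.},\ \ i=0,\dots,n.$$
Then for any bounded random variable $K$,
$$\log\E_\PP\left[e^{K-V}\right]\ge\E_\Q\left[K+\Phi-\log\frac{d\Q}{d\W}\right].$$
\end{lem}
\textbf{Proof:}
We may assume that $\E_\PP[e^{-V}]<\infty$. The inequality $xy\le e^x+y\log y-y$, with $x=V^-$ and $y=\frac{d\Q}{d\PP}$, gives $V^-\in L^1(\Q)$.

Put $M_i:=\E_\Q[\Delta_0+\dots+\Delta_i\,|\,\F_{t_i}]$ for $i\le n$ and $M_{n+1}:=V$, where conditional expectations are understood in the generalized sense. Then $M_0=0$ and $\E_\Q[M_{i+1}|\F_{t_i}]=M_i$. Hence $M_i^-\le\E_\Q[M_{i+1}^-|\F_{t_i}]$, and by backward induction every $M_i^-$ is integrable. From
$$\E_\Q[M_{i+1}^+|\F_{t_i}]=M_i+\E_\Q[M_{i+1}^-|\F_{t_i}]$$
and forward induction, every $M_i$ is integrable with mean zero. Thus $\E_\Q[V]=0$, and the claim follows by applying Jensen's inequality to $\E_\Q[\exp(K-V-\log\frac{d\Q}{d\PP})]$.
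\qed

\medskip
In the rest of this section $\PP$ is Gaussian. We write $\Phi=c+\int_0^T\varphi_t\,dX_t$, where $\varphi_t:=a(t)+\int_0^tf(t,s)\,dX_s$.

By (\ref{g}), $\lambda_0\|g_s\|^2\le\ip{g_s}{\Lambda g_s}=-\ip{f_s}{g_s}$. Therefore $\|g_s\|\le\|f_s\I_{I_s}\|/\lambda_0$ and
$$0\le\pi(\tau)\le\frac1{2\lambda_0}\int_0^T\|f_s\I_{I_s}\|^2ds.$$
We use the version $g(t,s)=\I_{I_s}(t)\left(\ip{f_t}{g_s}-f(t,s)\right)$. Then $|g|$ and $|k|$ are bounded by the deterministic kernel
$$\rho(t,s):=|f(t,s)|+\|f_t\|\,\|f_s\|/\lambda_0,\qquad\rho\in L^2([0,T]^2).$$
The right endpoint of $I_s$ is the Lebesgue measure of $\{t:\tau(t)<s\}$. As a process in $s$ it is adapted and left-continuous, and $g_s$ is a Borel function of $s$ and this endpoint. Hence $g(t,s)$ and $k(t,s)$ are predictable in $s$, jointly with the parameter $t$.

\begin{lem}\label{lemQ}
Let $h(t,s)$ be a random kernel which is predictable in $s$ (jointly with $t$), vanishes for $t<s$ and satisfies $|h|\le\rho$. There is a unique progressively measurable $\beta$ with $\|\beta\|<\infty$ a.s. such that $B:=X+\int_0^\cdot\beta_t\,dt$ satisfies $\beta_t=\int_0^th(t,s)\,dB_s$ for a.e. $t$. The formula
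\begin{equation}\label{Z}
\frac{d\Q^h}{d\W}:=\exp\left(-\int_0^T\beta_t\,dX_t-\frac12\|\beta\|^2\right)
\end{equation}
defines a probability measure under which $B$ is an $(\F_t)$-Brownian motion. Moreover, $\Phi$ and $\log\frac{d\Q^h}{d\W}$ belong to $L^1(\Q^h)$, and
\begin{equation}\label{entropy}
\E_{\Q^h}\left[\Phi-\log\frac{d\Q^h}{d\W}\right]
=c-\E_{\Q^h}\left[\int_0^T\left(\ip{f_s}{h_s}+\frac12\ip{h_s}{\Lambda h_s}\right)ds\right].
\end{equation}
\end{lem}
\textbf{Proof:}
The equation for $\beta$ reads
\begin{equation}\label{volterra}
\beta_t=\int_0^th(t,s)\,dX_s+\int_0^th(t,s)\beta_s\,ds.
\end{equation}
By the It\^o isometry, the first term on the right is a.s. in $\HH$. So on almost every path (\ref{volterra}) is a Volterra equation with a square integrable kernel. It has a unique solution in $\HH$, given by the Neumann series (Section 2.7 in \cite{Sm}), and this solution is adapted.

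Let $Z$ be the stochastic exponential of $-\int_0^\cdot\beta_t\,dX_t$ and let $\nu_n:=T\wedge\inf\{t:\int_0^t\beta_s^2ds\ge n\}$. Under the probability measure $d\Q_n:=Z_{\nu_n}d\W$, the process $B$ agrees with a Brownian motion up to time $\nu_n$. Thus
$$\E_\W\left[Z_{\nu_n}\log Z_{\nu_n}\right]=\frac12\E_{\Q_n}\left[\int_0^{\nu_n}\beta_t^2dt\right]\le\frac12\int_0^T\!\!\int_0^T\rho^2(t,s)\,ds\,dt.$$
It follows that $(Z_{\nu_n})$ is uniformly integrable. So $\Q^h$ is a probability measure, and $B$ is a $\Q^h$-Brownian motion by the Girsanov theorem.

Under $\Q^h$, both $\beta$ and
\begin{equation}\label{phi}
\varphi_t=a(t)+\int_0^tf(t,s)\,dB_s-\int_0^tf(t,s)\beta_s\,ds
\end{equation}
are in $L^2(dt\otimes\Q^h)$. As $dX_t=dB_t-\beta_tdt$, this gives the stated integrability. It also gives $\E_{\Q^h}[\log Z_T]=\frac12\E_{\Q^h}\|\beta\|^2$ and
$$\E_{\Q^h}[\Phi]=c-\E_{\Q^h}\ip\varphi\beta
=c-\E_{\Q^h}\left[\int_0^T\ip{f_s}{h_s}\,ds\right]+\frac12\E_{\Q^h}\ip\beta{F\beta}.$$
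Finally, $\E_{\Q^h}\ip\beta{\Lambda\beta}=\E_{\Q^h}[\int_0^T\ip{h_s}{\Lambda h_s}ds]$ by the It\^o isometry, and (\ref{entropy}) follows.
\qed

\medskip
With these two lemmas we can prove \textbf{Theorem \ref{thm1}} and \textbf{Corollary \ref{cor}}.

\medskip\noindent
\textbf{Proof:}
There are four steps.

\medskip\noindent
\textbf{Step I:} We prove (i). Fix $t$. If $s\le\tau(t)$, then $I_s\subset[s,t)$ by monotonicity, so $I_s$ is determined by the restriction of $\tau$ to $[0,t]$. The kernels $g(\cdot,s)\I_{s\le\tau(t)}$ and $k(t,s)$ are therefore deterministic functions of this restriction.

Their integrals with respect to $dX_s$ are $\mathcal G_t$-measurable. Indeed, they are limits in probability of Riemann sums against $X_{\cdot\wedge\tau(t)}$, in which the integrand on each cell is replaced by its average over the previous cell. On $[0,\tau(t)]$, equation (\ref{volterra}) with $h=g$ involves only these integrals and kernels. Hence $\beta\I_{[0,\tau(t)]}$ is $\mathcal G_t$-measurable, and so is
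$$\hat\gamma_t=a(t)+\int_0^{\tau(t)}k(t,s)\,dX_s+\int_0^{\tau(t)}k(t,s)\beta_s\,ds.$$
The construction has used $\tau$ only on $[0,t]$, which proves the last assertion of (i). Since $|k|\le\rho$, we have $\E_{\Q^g}\|\hat\gamma\|^2<\infty$, and so $\hat\gamma\in\A(\tau)$.

\medskip\noindent
\textbf{Step II:} Let $\Q:=\Q^g$. We show that
\begin{equation}\label{pathwise}
\Phi-V^{\hat\gamma}-\pi(\tau)=c+\log\frac{d\Q}{d\W}\qquad\mbox{a.s.}
\end{equation}
In particular, $\hat\gamma$ gives equality in (\ref{main}).

Consider the $\HH$-valued $\Q$-martingale $M_t:=\int_0^tg_s\,dB_s$. We have $M_t(r)=\beta_r$ for $r\le t$, and so $M_T=\beta$. Define
$$R_t:=\int_t^Tf(t,r)M_t(r)\,dr=\ip{f_t}{M_t}-\int_0^tf(t,r)\beta_r\,dr.$$
For $s\le t$ we have $k(t,s)=f(t,s)+g(t,s)-\ip{f_t}{g_s}$, because both sides vanish if $\tau(t)<s$, and $g(t,s)=0$ otherwise. Integrating with respect to $dB_s$ and comparing with (\ref{phi}), we get
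\begin{equation}\label{R}
\varphi_t-\hat\gamma_t=R_t-\beta_t.
\end{equation}

Next we compute $\ip{\Lambda g_t}{M_t}$. If $\tau(r)\ge t$, then $g(r,s)=0$ for all $s\le t$, and hence $M_t(r)=0$. Thus $M_t\I_{[t,T]}$ vanishes outside $I_t$, while $\Lambda g_t=-f_t$ on $I_t$. On $[0,t)$ we have $\Lambda g_t=-Fg_t$ and $M_t=\beta$. Consequently,
$$\ip{\Lambda g_t}{M_t}=-R_t-\int_0^t\ip{f_r}{g_t}\beta_r\,dr.$$
We have $|\ip{f_r}{g_t}|\le\|f_r\|\|\rho_t\|$ and $\int_0^T\|f_r\|\,(\E_\Q[\beta_r^2])^{1/2}dr<\infty$. So the stochastic Fubini theorem applies and gives
\begin{align*}
\int_0^T\!\!\int_0^t\ip{f_r}{g_t}\beta_r\,dr\,dB_t
&=\int_0^T\beta_r\ip{f_r}{\beta-M_r}\,dr\\
&=\frac12\ip\beta{F\beta}-\ip\beta R.
\end{align*}
The It\^o formula for $\frac12\ip{M_t}{\Lambda M_t}$ now yields
\begin{align*}
\frac12\ip\beta{\Lambda\beta}&=\int_0^T\ip{\Lambda g_t}{M_t}\,dB_t+\pi(\tau)\\
&=-\int_0^TR_t\,dB_t-\frac12\ip\beta{F\beta}+\ip\beta R+\pi(\tau).
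\end{align*}
Equivalently, $\int_0^TR_t\,dX_t=\pi(\tau)-\frac12\|\beta\|^2$. Together with (\ref{R}) and (\ref{Z}), this is (\ref{pathwise}).

\medskip\noindent
\textbf{Step III:} We complete the proof of (ii). Fix $\gamma\in\A(\tau)$ and $n>1/\epsilon$. Put
$$h(t,s):=g(t,s)\I_{\tau(t)<s-1/n},$$
and let $B^h$ and $\Q^h$ be given by Lemma \ref{lemQ}. Take a partition $(t_i)$ of $[0,T]$ with mesh at most $1/n$. If $s\le t_{i+1}$ and $h(t,s)\ne0$, then $\tau(t)<t_i$. Therefore $V^\gamma=\sum_i\Delta_i$, where
$$\Delta_i:=\int_{t_i}^{t_{i+1}}\gamma_s\,dB^h_s-\left\langle\gamma\,\I_{\tau(\cdot)<t_i},\int_{t_i}^{t_{i+1}}h_s\,dB^h_s\right\rangle.$$
The $\HH$-valued random variable $\gamma\I_{[t_i,t_{i+1}]}$ is $\F_{t_i}$-measurable, since the mesh is less than $\epsilon$. So is $\gamma\I_{\tau(\cdot)<t_i}$, since each $\tau(t)$ is a stopping time. As $|h|\le\rho$, the $\Delta_i$ satisfy the assumptions of Lemma \ref{lemdual} under $\Q^h$.

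The function $h_s$ vanishes outside $I_s$, so $\ip{f_s}{h_s}=-\ip{\Lambda g_s}{h_s}$. Lemma \ref{lemdual} with $K=-\pi(\tau)$ and (\ref{entropy}) give
$$\log\E_\PP\left[e^{-V^\gamma-\pi(\tau)}\right]\ge c-\frac12\E_{\Q^h}\left[\int_0^T\ip{g_s-h_s}{\Lambda(g_s-h_s)}\,ds\right].$$
The kernel $g-h$ is bounded by $\rho$ and vanishes outside the set $\{(t,s):\tau(t)<s\le\tau(t)+1/n\}$, whose area is at most $T/n$. Hence the last integral tends to zero as $n\to\infty$, uniformly over the paths. This proves (\ref{main}).

If $\gamma$ gives equality, then $V^{\gamma-\hat\gamma}=0$ a.s. by strict convexity. Let $[t_i,t_{i+1}]$ be the last cell of the partition. Under $\W$ and given $\F_{t_i}$, the variable $V^{\gamma-\hat\gamma}$ is normal with variance $\int_{t_i}^{t_{i+1}}(\gamma_t-\hat\gamma_t)^2dt$. So $\gamma=\hat\gamma$ on this cell, and by backward induction on all cells.

\medskip\noindent
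\textbf{Step IV:} To obtain (iii), multiply the law of $U$ by the density $e^{\pi(\tau)}/\E_\PP[e^{\pi(\tau)}]$. This changes neither $\A(\tau)$ nor $\hat\gamma$, and (ii) for the new law is exactly (iii).

Corollary \ref{cor}(i) follows from Theorem \ref{thm1}(ii) by writing $e^{K-V^\gamma}=e^{K+\pi}e^{-V^\gamma-\pi}$. For Corollary \ref{cor}(ii), let $\gamma\in\A(\tau)$ satisfy $\E_\PP[e^{-V^\gamma}]<\infty$, and put $G:=V^\gamma-V^{\hat\gamma}$. By (\ref{pathwise}),
$$\E_\PP\left[e^{-V^\gamma}\right]=e^c\,\E_\Q\left[e^{\pi(\tau)-G}\right],\qquad
\E_\PP\left[e^{-V^{\hat\gamma}}\right]=e^c\,\E_\Q\left[e^{\pi(\tau)}\right].$$
Applying (\ref{main}) to $\hat\gamma+x(\gamma-\hat\gamma)$ gives $\E_\Q[(1-e^{-xG})/x]\le0$ for $x\in(0,1]$. The integrand is integrable for $x=1$ and increases to $G$ as $x\downarrow0$, so $\E_\Q[G]\le0$. By Jensen's inequality, $\log\E_\PP[e^{-V^\gamma}]\ge c+\E_\Q[\pi(\tau)]$. It remains to use Hoeffding's lemma, $\log\E_\Q[e^{\pi(\tau)}]\le\E_\Q[\pi(\tau)]+\omega^2/8$.
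\qed

\section{Proof of Theorem \ref{thm2}}\label{sec:3}

In this section $U$ is constant and $\PP$ satisfies (\ref{int}). The idea is to compute the cost of working with stale information for a short time. This cost is a conditional variance, and each of (II) and (III) forces it to be nonrandom.

By the martingale representation theorem,
$$\Phi_t:=\E_\W[\Phi\,|\,\F_t]=\Phi_0+\int_0^t\varphi_s\,dX_s$$
for a progressively measurable $\varphi$. For $j\in\mathbb N$ put
$$\Gamma_j:=\exp\Big(j\sup_{t\le T}|X_t|+\sup_{t\le T}\Phi_t\Big).$$
Doob's inequality for the submartingale $e^{\Phi_t}$ and H\"older's inequality show that $\Gamma_j\in L^{p'}(\W)$ for $1<p'<p$. By the Burkholder--Davis--Gundy inequality, $\|\varphi\|$ has all moments. Hence
\begin{equation}\label{dom}
\E_\W\left[\Gamma_j\left(1+\|\varphi\|^2\right)\right]<\infty,\qquad j\in\mathbb N.
\end{equation}
Call $u\in(0,T)$ \emph{regular} if for all $j$
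$$\E_\W\left[\Gamma_j\varphi_u^2\right]<\infty\quad\mbox{and}\quad
\lim_{\delta\downarrow0}\frac1\delta\int_u^{u+\delta}\E_\W\left[\Gamma_j(\varphi_t-\varphi_u)^2\right]dt=0.$$
By (\ref{dom}) and the Lebesgue differentiation theorem for Hilbert space valued functions, almost every $u$ is regular.

For a step function $h$ on $[0,T]$ define
$$Z^h_t:=\exp\left(\Phi_t+\int_0^th(s)\,dX_s\right),\qquad
\frac{d\Q_{u,h}}{d\W}:=\frac{Z^h_u}{\E_\W[Z^h_u]}.$$
Note that $\sup_tZ^h_t\le\Gamma_j$ for some $j$, and that after time $u$ the process $X$ has Brownian increments under $\Q_{u,h}$.

\begin{lem}\label{lemhedge}
Let $\nu\le T$ be a stopping time, and let $Y\in L^1(\W)$ satisfy $e^Y\in L^{p'}(\W)$ for some $p'>1$. Let $\eta>0$. For all small $\epsilon>0$ there is a progressively measurable $\gamma$ with $\|\gamma\|<\infty$, which vanishes on $[0,\nu]$, such that $\gamma_t$ is $\F_{(t-\epsilon)^+}$-measurable and
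$$\E_\W\left[e^{Y-V^\gamma}\right]<\E_\W\left[\exp\left(\E_\W[Y|\F_\nu]\right)\right]+\eta.$$
\end{lem}
\textbf{Proof:}
Let $Y_n:=(Y\wedge n)\vee(-n)$ and write $Y_n-\E_\W[Y_n|\F_\nu]=V^\psi$, where $\psi$ vanishes on $[0,\nu]$ and $|\int_0^\cdot\psi_t\,dX_t|\le2n$. Then
$$e^{Y-V^\psi}\le e^Y\I_{Y>n}+\exp\left(\E_\W[Y_n|\F_\nu]\right).$$
The last term is at most $\E_\W[1+e^Y|\F_\nu]$. By dominated convergence, $\psi$ satisfies the required inequality for large $n$. It still does if we set it to zero once $\int_0^t\psi_s^2ds$ reaches a sufficiently large constant $C$, again by dominated convergence.

Now let $\gamma_t:=\psi_{t-\epsilon}\I_{t\ge\epsilon}$. As $\epsilon\downarrow0$ we have $V^\gamma\to V^\psi$ in $L^2(\W)$, and $\E_\W[e^{-qV^\gamma}]\le e^{q^2C/2}$ for all $q$. By H\"older's inequality the variables $e^{Y-V^\gamma}$ are uniformly integrable, and the claim follows.
\qed

\medskip
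Fix a regular $u$, a step function $h$ and $s\in[0,u)$, and write $\Q:=\Q_{u,h}$. The density of $\Q$ is in $L^{p'}(\W)$, so the functional $\psi\mapsto\E_\Q[\int_0^u\psi(t)\,dX_t]$ is bounded on $\HH$. Thus there is a trend $m$, vanishing on $(u,T]$, with
\begin{equation}\label{m}
\E_\Q\left[\int_0^u\psi(t)\,dX_t\right]=-\ip\psi m,\qquad\psi\in\HH.
\end{equation}
Put
$$J_*:=e^{\ip hm}\,\E_\W[Z^h_u],\qquad v_h:=\mathrm{Var}_{\Q}\left(\varphi_u\,|\,\F_s\right).$$
For $A\in\F_s$, $0<\delta<T-u$ and $0<\epsilon<u-s$, consider the random delay
$$\tau^A(t):=\begin{cases}
0,&t<u,\\
s,&u\le t<u+\delta\I_A,\\
t-\epsilon,&t\ge u+\delta\I_A.
\end{cases}$$
The delays $\tau^\emptyset$ and $\tau^\Omega$, where $\Omega$ is the sure event, are deterministic and vanish on $[0,u)$.

\begin{lem}\label{lemcost}
For every $b\in\mathbb R$, as $\delta\downarrow0$,
\begin{equation}\label{cost}
\lim_{\epsilon\downarrow0}J_m\left(\tau^A,b\delta\I_{A^c}\right)\le
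J_*\left(1+\delta\,\E_\Q\left[\tfrac12v_h\I_A+b\I_{A^c}\right]+o(\delta)\right).
\end{equation}
For $A=\emptyset$ and $A=\Omega$, (\ref{cost}) holds with equality.
\end{lem}
\textbf{Proof:}
The limit exists by monotonicity in $\epsilon$.

\emph{Upper bound.} Let $\xi$ be bounded and $\F_s$-measurable, and let $\nu:=u+\delta\I_A$. Hold the position $-h$ on $[0,u)$ and $\xi$ on $[u,\nu)$. After $\nu$, use the strategy of Lemma \ref{lemhedge} for
$$Y:=\Phi+\int_0^uh(t)\,dX_t+\ip hm-\xi(X_\nu-X_u)+b\delta\I_{A^c}.$$
The resulting strategy is in $\A(\tau^A)$. With $N_t:=\int_u^t(\varphi_r-\xi)\,dX_r$, we conclude that the left side of (\ref{cost}) is at most
$$J_*\,\E_\Q\left[\I_Ae^{N_{u+\delta}}+\I_{A^c}e^{b\delta}\right].$$
There is a $j$ with $Z^h_ue^{N_t}\le\Gamma_j$ for all $t\ge u$. By (\ref{dom}), the stochastic integral in the It\^o formula for $e^N$ is a $\Q$-martingale. Therefore
\begin{align*}
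\E_\Q\left[\I_Ae^{N_{u+\delta}}\right]
&=\Q(A)+\frac12\int_u^{u+\delta}\E_\Q\left[\I_Ae^{N_t}(\varphi_t-\xi)^2\right]dt\\
&=\Q(A)+\frac\delta2\,\E_\Q\left[\I_A(\varphi_u-\xi)^2\right]+o(\delta).
\end{align*}
In the second line, regularity of $u$ lets us replace $\varphi_t$ by $\varphi_u$, and dominated convergence lets us replace $e^{N_t}$ by $1$. Letting $\xi$ approach $\E_\Q[\varphi_u|\F_s]$ in $L^2(\Q)$ gives (\ref{cost}).

\emph{Lower bound.} On $[0,u)$ every strategy is deterministic, so by (\ref{m}) its gain there, including the trend, has mean zero under $\Q$. Moreover,
\begin{equation}\label{Jstar}
\E_\Q\left[\Phi_u-\log\frac{d\Q}{d\W}\right]=\log J_*.
\end{equation}
For $A=\emptyset$, split $[u,T]$ into cells of length at most $\epsilon$. Lemma \ref{lemdual} and (\ref{Jstar}) give $J_m(\tau^\emptyset,b\delta)\ge J_*e^{b\delta}$, as required.

For $A=\Omega$, let $\zeta$ be bounded and $\F_u$-measurable with $\E_\Q[\zeta|\F_s]=0$, and fix $n>2\|\zeta\|_\infty$. Define
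\begin{align*}
y&:=\frac\zeta n\sin\left(n(X_{u+\delta}-X_u)\right)\\
&=\zeta\int_u^{u+\delta}e^{-n^2(u+\delta-t)/2}\cos\left(n(X_t-X_u)\right)dX_t.
\end{align*}
Since $|y|\le\frac12$ and $\E_\Q[y|\F_u]=0$, the measure $d\Q':=(1+y)\,d\Q$ is an equivalent probability measure which agrees with $\Q$ on $\F_u$.

Let $\gamma\in\A(\tau^\Omega)$. We verify the assumptions of Lemma \ref{lemdual} for $V^\gamma+\ip\gamma m$ under $\Q'$. The gain $\Delta_0$ on $[0,u)$ has mean zero, and we take $t_0=0$. On $[u,u+\delta)$ the strategy is $\F_s$-measurable. For $\Delta_1:=\int_u^{u+\delta}\gamma_t\,dX_t$ we have $\E_{\Q'}[|\Delta_1|\,|\,\F_u]\le\frac32\|\gamma\I_{[u,u+\delta)}\|$ and
$$\E_{\Q'}[\Delta_1\,|\,\F_u]=\zeta\,e^{-n^2\delta/2}\int_u^{u+\delta}\gamma_t\,dt.$$
Thus $\E_{\Q'}[\Delta_1|\F_s]=0$, and we take $t_1=s$. After $u+\delta$ the increments of $X$ are Brownian under $\Q'$, and we again use cells of length at most $\epsilon$. From Lemma \ref{lemdual} and (\ref{Jstar}),
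$$\log J_m(\tau^\Omega)\ge\log J_*+\E_\Q\left[y(\Phi_{u+\delta}-\Phi_u)\right]-\E_\Q\left[(1+y)\log(1+y)\right].$$

The right side does not depend on $\epsilon$. By the It\^o isometry and regularity of $u$, its first expectation equals $\delta\,\E_\Q[\zeta\varphi_u]+o(\delta)$. Since $(1+y)\log(1+y)=y+\frac12y^2+O(|y|^3)$, the second equals $\frac\delta2\E_\Q[\zeta^2]+o(\delta)$. By truncating $\varphi_u$ and centering, we can let $\zeta$ approach $\varphi_u-\E_\Q[\varphi_u|\F_s]$ in $L^2(\Q)$. Then $\E_\Q[\zeta\varphi_u-\frac12\zeta^2]$ approaches $\frac12\E_\Q[v_h]$, which gives the matching lower bound.
\qed

\medskip
We are ready to prove \textbf{Theorem \ref{thm2}}.

\medskip\noindent
\textbf{Proof:}
There are three steps.

\medskip\noindent
\textbf{Step I:} We show that (I) implies (II) and (III). The process $X+\int_0^\cdot m(t)\,dt$ generates $(\F_t)$, and its law is Gaussian and equivalent to $\W$. So we may take $m=0$. By Theorem \ref{thm1}, the optimal strategies for $\tau_0$ and $\tau_1$ agree on $[0,u)$, which gives (II). In (III) we have
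$$K_1\I_A+K_0\I_{A^c}+\pi(\tau)\ge\min_i\left(K_i+\pi(\tau_i)\right)$$
and $J_0(\tau_i,K_i)=e^{c+K_i+\pi(\tau_i)}$. Hence (III) follows from (\ref{main}).

\medskip\noindent
\textbf{Step II:} We show that each of (II) and (III) implies the following property. For every regular $u$, every step function $h$ and every $s\in[0,u)$,
\begin{equation}\label{const}
\mathrm{Var}_{\Q_{u,h}}\left(\varphi_u\,|\,\F_s\right)\ \mbox{ is a.s. constant.}
\end{equation}

Assume (III). In the notation of Lemma \ref{lemcost}, take $b:=\frac12\E_\Q[v_h]$ and $A:=\{v_h<2b\}$. Offer the delay $\tau_1=\tau^\Omega$ for free and the delay $\tau_0=\tau^\emptyset$ for the fee $b\delta$. In the limit $\epsilon\downarrow0$, both deterministic choices have $J_m=J_*(1+b\delta+o(\delta))$. Comparing them with $\tau^A$, we get from (III) and (\ref{cost}) that $\E_\Q[\min(v_h/2,b)]\ge b$. So $v_h\ge2b=\E_\Q[v_h]$ a.s., and (\ref{const}) follows.

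Now assume (II). Let $\tau_0,\tau_1$ be delay functions which vanish on $[0,u)$, and put $\ell_i(m):=\log J_m(\tau_i)$ for $m\in L^2[0,u]$. These functions are finite. Indeed, $\ell_i\le0$, and Lemma \ref{lemdual}, applied with the measure under which $X+\int_0^\cdot m(t)\,dt$ is a Brownian motion, gives $\ell_i>-\infty$. Since strategies are deterministic on $[0,u)$,
\begin{equation}\label{affine}
\log L_{m+w}(\gamma)=\log L_m(\gamma)-\ip\gamma w,\qquad m,w\in L^2[0,u].
\end{equation}
In particular, $\ell_0$ and $\ell_1$ are concave.

For $\eta>0$, (II) provides $\gamma^i\in\A(\tau_i)$ which agree on $[0,u)$ and satisfy $\log L_m(\gamma^i)\le\ell_i(m)+\eta$. Apply (\ref{affine}) to $\gamma^0$ with $w$ and to $\gamma^1$ with $-w$, add, and let $\eta\downarrow0$. The result is
$$\ell_0(m+w)-\ell_0(m)\le\ell_1(m)-\ell_1(m-w),\qquad m,w\in L^2[0,u].$$
The same holds with the indices interchanged. So along any line, the derivatives of $\ell_0$ and $\ell_1$ agree wherever both exist. Finite concave functions on a line are locally Lipschitz, and therefore $\ell_0-\ell_1$ is constant on $L^2[0,u]$.

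We apply this to $\tau^\emptyset$ and $\tau^\Omega$, which do not depend on $h$. The ratio $J_m(\tau^\Omega)/J_m(\tau^\emptyset)$ is the same for all the trends given by (\ref{m}). By Lemma \ref{lemcost} with $b=0$, the number $\bar v:=\E_{\Q_{u,h}}[v_h]$ does not depend on $h$.

Let $\psi$ be a step function which vanishes on $(s,T]$. Then $d\Q_{u,h+\psi}/d\Q_{u,h}$ is $\F_s$-measurable, so $v_{h+\psi}=v_h$. Hence
$$\E_{\Q_{u,h}}\left[(v_h-\bar v)\exp\left(\int_0^s\psi(t)\,dX_t\right)\right]=0$$
for all such $\psi$. By uniqueness of the Laplace transform, $v_h-\bar v$ has conditional mean zero given any finite set of increments of $X$ in $[0,s]$. These increments generate $\F_s$, so $v_h=\bar v$ a.s.

\medskip\noindent
\textbf{Step III:} We deduce (I) from (\ref{const}). Fix a regular $u$.

First, $\varphi_u$ is normally distributed under every $\Q_{u,h}$. Indeed, $M_s:=\E_{\Q_{u,h}}[\varphi_u|\F_s]$, $s\le u$, is a square integrable martingale, and it is continuous since it is a ratio of two $\W$-martingales. By (\ref{const}), $M_s^2$ differs from the martingale $\E_{\Q_{u,h}}[\varphi_u^2|\F_s]$ by a deterministic function. So $M$ has deterministic quadratic variation and a constant initial value. By L\'evy's theorem, $M_u=\varphi_u$ is normal (possibly degenerate).

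Next, fix a step function $h$. For $x\in\mathbb R$, let $\mu_x$ and $\sigma_x^2$ be the mean and the variance of $\varphi_u$ under $\Q_{u,xh}$. We claim that $\sigma_x$ is constant and $\mu_x$ is affine in $x$. This is clear if $\varphi_u$ is a.s. constant, so assume that all the $\sigma_x$ are positive. Let
$$G(x,z):=\log\E_{\Q_{u,0}}\left[\exp\left(x\int_0^uh(t)\,dX_t\right)\Big|\,\varphi_u=z\right].$$
This function is convex in $x$. Up to a factor which depends only on $x$, $e^{G(x,z)}$ is the ratio of the densities of $N(\mu_x,\sigma_x^2)$ and $N(\mu_0,\sigma_0^2)$ at $z$. Thus for every $x$ and a.e. $z$,
$$G(x,z)=\alpha_0(x)+\alpha_1(x)z+\alpha_2(x)z^2,$$
where
$$\alpha_1(x)=\frac{\mu_x}{\sigma_x^2}-\frac{\mu_0}{\sigma_0^2},\qquad
\alpha_2(x)=\frac1{2\sigma_0^2}-\frac1{2\sigma_x^2}.$$
For any three values of $x$, the convexity inequality between these polynomials holds for a.e. $z$, and hence for all $z$. Letting $z\to\infty$, we see that $\alpha_2$ is convex. It is also bounded above on $\mathbb R$, so it is constant, and $\sigma_x=\sigma_0$. Letting $z\to\pm\infty$, we then see that $\alpha_1$ is both convex and concave. So $\mu_x$ is affine, as claimed.

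Finally, the It\^o formula and (\ref{dom}) give
$$\E_\W[Z^{xh}_t]=e^{\Phi_0}+\frac12\int_0^t\E_\W\left[Z^{xh}_u\left(\varphi_u+xh(u)\right)^2\right]du.$$
Integrating the logarithmic derivative of this function of $t$, we obtain
$$\log\E_\PP\left[e^{x\int_0^Th(t)\,dX_t}\right]
=\Phi_0+\frac12\int_0^T\E_{\Q_{u,xh}}\left[\left(\varphi_u+xh(u)\right)^2\right]du.$$
For every regular $u$, the integrand is a polynomial in $x$ of degree at most two. The integral is finite for all $x$, so it is such a polynomial too. Hence $\int_0^Th(t)\,dX_t$ is normal under $\PP$ for every step function $h$, which means that $\PP$ is Gaussian.
\qed

\section{Proof of Proposition \ref{prop}}\label{sec:4}

By scaling we may take $T=3$. Let $\xi_i:=X_i-X_{i-1}$ for $i=1,2,3$, fix $r\in(0,1)$ and set
$$\frac{d\PP}{d\W}:=\sqrt{1-r^2}\,\exp\left(r\,\mathrm{sgn}(\xi_1)\,\xi_2\xi_3\right).$$
Condition (\ref{int}) holds with any $p\in(1,1/r)$. Under $\PP$, the variable $\xi_1$ is uncorrelated with $(\xi_2,\xi_3)$ but not independent of this pair. So $\PP$ is not Gaussian.

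Let $\chi_t:=1$ for $t\le2$ and $\chi_t:=\mathrm{sgn}(\xi_1)$ for $t>2$. The process $X':=\int_0^\cdot\chi_t\,dX_t$ generates $(\F_t)$. Its law under $\PP$ is the Gaussian measure (\ref{density}) with $a=0$, with $f=r$ on $(2,3]\times(1,2]$ and on the transposed square, and with $f=0$ elsewhere. Let $c$, $\pi$ and $\hat\gamma$ refer to the price $X'$. For $s\le1$ we have $f_s=0$, and so $g_s=0$ and $k(\cdot,s)=0$.

Let $\tau$ be a random delay, and let $\tau'$ equal $\tau$ on $[0,2)$ and $\tau\vee1$ on $[2,3]$. Then $\tau'$ is a random delay. It has the same intervals $I_s$ as $\tau$ for $s>1$, so $\pi(\tau')=\pi(\tau)$. If $\gamma\in\A(\tau)$, then $\chi\gamma\in\A(\tau')$ and $V^\gamma=\int_0^T\chi_t\gamma_t\,dX'_t$. Theorem \ref{thm1} for $X'$ and $\tau'$ now shows that (\ref{main}) holds for $\gamma$.

The strategy $\hat\gamma$ which corresponds to $\tau$ vanishes on $\{\tau(t)\le1\}$. Hence $\chi\hat\gamma$ belongs to $\A(\tau)$, and it gives equality in (\ref{main}). By Theorem \ref{thm1}(i), these maximizers agree on $[0,u)$ for delay functions which agree on $[0,u)$. Properties (II) and (III) for $m=0$ follow exactly as in Step I of Section \ref{sec:3}.
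\qed

\begin{thebibliography}{99}

\bibitem{An} M. S. Andersland, On the optimality of open-loop LQG measurement scheduling, \emph{IEEE Transactions on Automatic Control} 40, 1796--1799, (1995).

\bibitem{BD} P. Bank and Y. Dolinsky, A note on utility indifference pricing with delayed information, \emph{SIAM Journal on Financial Mathematics} 12, SC31--SC43, (2021).

\bibitem{Br} W. Bryc, \emph{The Normal Distribution: Characterizations with Applications}, Lecture Notes in Statistics 100, Springer, (1995).

\bibitem{C} P. Cheridito, Representations of Gaussian measures that are equivalent to Wiener measure, \emph{S\'eminaire de Probabilit\'es} XXXVII, 81--89, (2003).

\bibitem{D} Y. Dolinsky, Exponential utility maximization with delay in a continuous time Gaussian framework, \emph{Systems \& Control Letters} 206, 106270, (2025). arXiv:2311.17270.

\bibitem{D2} Y. Dolinsky, Long-horizon investment with delayed information in a mean-reverting market, arXiv:2610.21447, (2026).

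\bibitem{DZ} Y. Dolinsky and O. Zuk, Exponential utility maximization in a discrete time Gaussian framework, \emph{SIAM Journal on Financial Mathematics} 14, SC31--SC41, (2023).

\bibitem{DZ2} Y. Dolinsky and O. Zuk, A unique inverse decomposition of positive definite matrices under linear constraints, arXiv:2601.18662, (2026).

\bibitem{H} M. Hitsuda, Representation of Gaussian processes equivalent to Wiener process, \emph{Osaka Journal of Mathematics} 5, 299--312, (1968).

\bibitem{JSh} J. Jacod and A. N. Shiryaev, Local martingales and the fundamental asset pricing theorems in the discrete-time case, \emph{Finance and Stochastics} 2, 259--273, (1998).

\bibitem{JS} S. Jaimungal and X. Shi, The price of information, arXiv:2402.11864, (2024).

\bibitem{LWX} Z. Liang, S. Wang and J. Xia, Portfolio selection with costly information acquisition, arXiv:2508.12373, (2025).

\bibitem{M} D. Maity, M. H. Mamduhi, S. Hirche, K. H. Johansson and J. S. Baras, Optimal LQG control under delay-dependent costly information, arXiv:1806.11206, (2018).

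\bibitem{MPD} L. Meier, J. Peschon and R. M. Dressler, Optimal control of measurement subsystems, \emph{IEEE Transactions on Automatic Control} 12, 528--536, (1967).

\bibitem{S} L. A. Shepp, Radon--Nikodym derivatives of Gaussian measures, \emph{The Annals of Mathematical Statistics} 37, 321--354, (1966).

\bibitem{Sm} F. Smithies, \emph{Integral Equations}, Cambridge University Press, (1958).

\bibitem{W} P. Whittle, Risk-sensitive linear/quadratic/Gaussian control, \emph{Advances in Applied Probability} 13, 764--777, (1981).

\end{thebibliography}

\end{document}
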